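# Randomly Initialized Sparse Power Factorization: The Price of Sparse Iterates in Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating least squares (ALS), started at random, recovers a rank-one $n\times n$ matrix from $O(n\log^4 n)$ Gaussian measurements in logarithmically many iterations. Lee and Stöger, who proved this, asked whether their analysis extends to sparse power factorization (SPF), the variant of ALS for $s$-sparse factors. We show that no comparable guarantee holds. For factors whose nonzero entries have equal magnitude, the threshold for fast convergence of randomly initialized SPF is $m_\star=\min\{ns,n^2/s\}$ measurements, up to a factor $n^{o(1)}$. Enforcing sparsity can therefore increase the sample size by a factor $\sqrt n$. The lower bound applies to every method with $s$-sparse iterates, whatever its computational power. For this class we determine, up to logarithmic factors, the number of iterations needed with $\min\{n,s^2\}\ll m\ll m_\star$ measurements. It is $\max\{m_\star/m,\ n/s^2\}$. The proof shows that the posterior distribution of the support stays spread, and then applies the spread lemma from the theory of sunflowers and thresholds.

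## 1 Introduction

### 1.1 Alternating minimization with sparse factors

Consider the task of recovering two vectors $u_\star,v_\star\in\mathbb R^n$ from the measurements
$$y_i=\tfrac1{\sqrt m}\langle A_i,u_\star v_\star^\top\rangle_F,\qquad 1\le i\le m,$$
where the $A_i$ are known Gaussian matrices. ALS fixes one factor, fits the other by least squares, and repeats. Lee and Stöger [1] proved that it converges quickly from a random initialization, without resampling, once $m\gtrsim n\log^4n$.

If both factors are $s$-sparse, far fewer measurements determine them. Sparse power factorization [2] exploits this by solving each least-squares problem with a sparse solver. From a good initialization it needs only $O(s\log n)$ measurements. Finding such an initialization is the main difficulty, and [1, Section 4] asks whether the analysis of random initialization carries over to SPF.

### 1.2 Our contribution

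One might hope that randomly initialized SPF needs about $s$ or $s^2$ measurements, or at least no more than ALS. We prove that the correct scale is
$$m_\star:=\min\{ns,\ n^2/s\}.$$
It equals $n$ at $s=1$ and at $s=n$, and reaches $n^{3/2}$ at $s=\sqrt n$. There are three results.

1. Below $m_\star$, every method with $s$-sparse iterates needs about $\min\{m_\star/m,\,n/s\}$ iterations, and also about $n/s^2$ iterations, to become correlated with the signal.
2. Slightly above $m_\star$, SPF reaches a neighborhood of the signal in a bounded number of iterations, reusing the same measurements throughout.
3. The iteration lower bounds are attained, up to logarithmic factors, for $\min\{n,s^2\}\ll m\ll m_\star$.

To our knowledge, these are the first results of either kind, positive or negative, on the sample complexity of randomly initialized SPF.

## 2 Problem formulation

Let $A_1,\dots,A_m\in\mathbb R^{n\times n}$ have independent $\mathcal N(0,1)$ entries, and set $\mathcal A(X)=m^{-1/2}(\langle A_i,X\rangle_F)_{i\in[m]}$. Call a vector *flat* if it has exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. We observe $y=\mathcal A(u_\star v_\star^\top)$, where $u_\star,v_\star$ are independent, uniformly random flat vectors.

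The *design matrices* $\Phi(v),\Psi(u)\in\mathbb R^{m\times n}$ of the two least-squares problems are defined by
$$\Phi(v)u=\Psi(u)v=\mathcal A(uv^\top).$$
Let $H_s$ keep the $s$ entries of largest magnitude, with ties broken at random. Hard thresholding pursuit [4], written $\mathrm{HTP}(\Phi,y)$, starts from $d=0$ and repeats the following pass a prescribed number $\ell\ge\log n$ of times:
$$J\leftarrow\text{indices kept by }H_s\big(d+\Phi^\top(y-\Phi d)\big),\qquad d\leftarrow\operatorname*{argmin}_{\operatorname{supp}d'\subseteq J}\|y-\Phi d'\|.$$

**Algorithm 1 (SPF [2] with random initialization).** Draw $v_0$ uniformly from the unit sphere. For $t=0,1,\dots$, compute
$$\begin{aligned}u_{t+1/2}&=\mathrm{HTP}(\Phi(v_t),y),&u_{t+1}&=u_{t+1/2}/\|u_{t+1/2}\|,\\ v_{t+1/2}&=\mathrm{HTP}(\Psi(u_{t+1}),y),&v_{t+1}&=v_{t+1/2}/\|v_{t+1/2}\|.\end{aligned}$$

For $s=n$ this is ALS. Our lower bound covers a much larger class.

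**Definition.** A *sparse method* receives $y$, the random vector $v_0$, and $\Phi(v_0)$. In iteration $t\ge1$ it chooses an $s$-sparse unit vector $u_t$ and receives $\Psi(u_t)$. It then chooses an $s$-sparse unit vector $v_t$ and receives $\Phi(v_t)$. Each choice may be any measurable, possibly randomized, function of everything received so far.

The class contains SPF with any inner solver, including exact sparse least squares. It also contains thresholded gradient methods on the factors, versions with memory, and restarts from sparse vectors. A sparse final estimate can be counted as one more iterate.

Throughout, $n\to\infty$ and the other parameters may depend on $n$. "With high probability" (w.h.p.) means with probability tending to one. Algorithm 1 commutes with signed permutations of the coordinates, so our statements about it hold for every fixed pair of flat factors.

## 3 Main results

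**Theorem 1 (Lower bound).** *Run any sparse method for $T\ge1$ iterations.*

*(a) If*
$$T\le\frac{1}{\log^{14}n}\,\min\Big\{\frac{m_\star}{m},\frac ns\Big\},\tag{1}$$
*then w.h.p., for all $1\le t\le T$,*
$$\max\{\langle u_t,u_\star\rangle^2,\langle v_t,v_\star\rangle^2\}\le \frac{T\log^{11}n}{n}=o(1).$$

*(b) Suppose that $m\le ns/\log^3n$ and $T=o(n/s^2)$, or that $m=o(ns\log n)$ and $T\le n^{1-\gamma}/s^2$ for a fixed $\gamma\in(0,1)$. Then w.h.p., for all $1\le t\le T$, the supports of $u_t$ and $v_t$ are disjoint from those of $u_\star$ and $v_\star$, respectively.*

**Theorem 2 (Convergence of SPF).** *Suppose that $m/(ns\log n)\to\infty$, or that $m\ge n^{2+\gamma}/s$ for a fixed $\gamma>0$. Then w.h.p. the following holds for Algorithm 1. For every $\varepsilon\in(0,1)$ and every $t\ge C_\gamma(1+\log(1/\varepsilon)/\log n)$,*
$$\max\{\sin\angle(u_t,u_\star),\ \sin\angle(v_t,v_\star)\}\le\varepsilon.\tag{2}$$

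**Theorem 3 (Sharpness of the iteration bound).** *If $\min\{n,s^2\}\log^3n\le m\le m_\star$, there is a sparse method that w.h.p. achieves (2) within*
$$O\Big(\max\Big\{\frac{m_\star}m,\frac n{s^2}\Big\}\log^3n+\log\frac1\varepsilon\Big)$$
*iterations.*

To interpret the theorems, let $s=\lfloor n^\sigma\rfloor$ with $0<\sigma<1$. With $m\le m_\star n^{-\gamma}$, SPF needs at least polynomially many iterations. With $m\ge m_\star n^{\gamma}$, a bounded number suffices for any fixed accuracy. For $\sigma<1/2$, Theorems 1(b) and 2 give the exact order of the threshold, which is $ns\log n$.

In particular, suppose that $Cn\log^4n\le m\le m_\star n^{-\gamma}$. Then ALS converges in logarithmically many iterations, while SPF, on the same data and from the same starting point, remains uncorrelated with the signal for polynomially many.

## 4 Related work and discussion

**Alternating least squares:** Convergence from a spectral initialization was proved in [5], and from a random initialization in [1]. Chandrasekher, Lou and Pananjady [6] obtain matching upper and lower convergence rates for rank-one measurements, with fresh samples in each step. These works do not impose sparsity.

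**Sparse power factorization:** In the complex Gaussian model, Lee, Wu and Bresler [2] prove recovery from $O(s\log(en/s))$ measurements if the factors have a dominant entry, or if the initialization is found by exhaustive search. Their efficient initialization handles general factors with $O(s^2\log(en/s))$ measurements. The peakiness assumption is relaxed in [3], and the barrier at $s^2$ is studied in [7]. The initializations of [2] read all of $\mathcal A^*y$. Theorem 1 shows that a few sparse iterations cannot replace this step.

**Local methods for planted problems:** The analogue of SPF in sparse PCA is the truncated power method [8]. A restarted version is analyzed in [9], and a worst-case counterexample for that version appears in [10]. Barriers for local Markov chains in sparse matrix and tensor PCA are proved in [11, 12]. Wu and Zhou [13] analyze randomly initialized tensor power iteration by Gaussian conditioning. Our lower bound permits arbitrary moves between sparse iterates, and the data are noiseless.

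**Query lower bounds:** The closest technique is that of Simchowitz, El Alaoui and Recht [14], who prove logarithmic lower bounds for PCA with unrestricted matrix-vector queries. We borrow their Gaussian representation of adaptive queries and the use of moments of truncated likelihood ratios. We combine these with the spread lemma [15, 16] to obtain polynomial bounds for sparse queries.

## 5 Proof ideas and auxiliary models

### 5.1 Notation

Write $x=u_\star$, $z=v_\star$, $X=xz^\top$, $S=\operatorname{supp}x$ and $\rho=s/n$. For a vector $a$, let $a_I$ be its restriction to $I$, and let $\|a\|_{(k)}=\max_{|I|\le k}\|a_I\|$. For matrices, $\|\cdot\|$ is the spectral norm. The letters $C,c_0$ denote positive absolute constants that may change between occurrences, and $n$ is always assumed large.

We also call the iterates *queries*. Let $\hat u_1,\hat u_2,\dots$ and $\hat v_0,\hat v_1,\dots$ be their Gram–Schmidt orthonormalizations, with a zero vector for a linearly dependent query. Let $P_j^u$ and $P_j^v$ project onto the spans of the respective queries up to index $j$. Put
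$$\alpha_j=\langle\hat u_j,x\rangle,\qquad\beta_j=\langle\hat v_j,z\rangle.$$
The quantities $\|\alpha\|^2$ and $\|\beta\|^2$ are the sums of squares over the queries made so far.

### 5.2 Where the threshold comes from

This subsection is heuristic. If $v$ has overlap $\xi$ with $z$, then $\Phi(v)^\top y$ is roughly proportional to $\sqrt m\,\xi x+g$, with $g$ standard Gaussian. Each coordinate in $S$ is shifted by $\xi\sqrt{m/s}$. Initially $\xi\approx n^{-1/2}$, so one thresholding step finds $S$ when $m\gg ns$.

Otherwise, thresholding retains about $s^2/n$ elements of $S$ by chance. If $s\ll\sqrt n$, it retains none and the signal is lost. If $s\gg\sqrt n$, the retained signs have bias about $\xi\sqrt{m/s}$, so the new overlap is about
$$\frac1s\cdot\frac{s^2}n\cdot\xi\sqrt{\frac ms}=\frac{\sqrt{ms}}{n}\,\xi .$$
This is an increase when $m\gg n^2/s$.

Counting information cannot prove the lower bound. Naming one element of $S$ takes only $O(\log n)$ bits and already gives squared overlap $1/s$. We therefore treat the support and the signs of $x$ separately.

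### 5.3 Auxiliary models

The vector $y$ is independent of $(x,z)$. Condition on it, and rotate $\mathbb R^m$ so that $y=\|y\|e_1$. With $\lambda=\sqrt m\|y\|$, the rotated measurement matrices have the law
$$A_1=\lambda X+\Pi G_1,\qquad A_i=\Pi G_i\quad(i\ge2),\tag{3}$$
where the $G_i$ are independent standard Gaussian matrices and $\Pi$ projects onto $X^\perp$. Call this model $\mathbb P$. Deleting $\Pi$ from $A_1$ gives the model $\mathbb P'$. Deleting it from every $A_i$ gives the model $\mathbb Q$, in which $A_2,\dots,A_m$ are merely independent randomness.

Write $M=A_1$. With additional independent standard Gaussian vectors $g_j',h_j'$, define
$$\tilde g_j=(I-P_j^u)M\hat v_j+P_j^u(\lambda\beta_jx+g_j'),\qquad \tilde h_j=(I-P^v_{j-1})M^\top\hat u_j+P^v_{j-1}(\lambda\alpha_jz+h_j').$$
For a dependent query, use $g'_j$ or $h'_j$ itself. The *record* consists of $v_0$, the method's own randomness, the vectors $\tilde g_j,\tilde h_j$, and the products $A_i\hat v_j$, $A_i^\top\hat u_j$ for $i\ge2$. It determines everything the method sees, because
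$$M\hat v_j=(I-P_j^u)\tilde g_j+\sum_{i\le j}\langle\tilde h_i,\hat v_j\rangle\hat u_i,\qquad M^\top\hat u_j=(I-P^v_{j-1})\tilde h_j+\sum_{i<j}\langle\tilde g_i,\hat u_j\rangle\hat v_i.\tag{4}$$
The next three lemmas are proved in Appendix A.

**Lemma 1.** *Under $\mathbb P'$ and $\mathbb Q$,*
$$\tilde g_j=g_j+\lambda\beta_jx,\qquad\tilde h_j=h_j+\lambda\alpha_jz,\tag{5}$$
*where each $g_j,h_j$ is standard Gaussian and independent of $x,z,A_2,\dots,A_m$ and the earlier record.*

**Lemma 2.** *Let $0<\omega\le1/2$ and $T\le n/2$. Stop the record at the first query that makes $\|\alpha\|^2+\|\beta\|^2>\omega$, before it is answered. For the joint law of $x$, $z$ and the stopped record, both $\mathrm{KL}(\mathbb P\|\mathbb Q)$ and $\mathrm{KL}(\mathbb P'\|\mathbb Q)$ are at most $m\omega^2$.*

**Lemma 3.** *Consider a record made of independent randomness and of sequential observations $\tilde g_j=g_j+\theta_jx$ and $\tilde h_j=h_j+\theta_j'z$ with fresh standard Gaussian noise. Suppose that $\theta_j$ depends only on $z$ and the past, that $\theta_j'\in[-\lambda,\lambda]$ depends only on $x,z$ and the past, and that there are at most $N$ observations $\tilde h_j$. Put $p=\sum_j\theta_j\tilde g_j$. Then the joint law of $x$, $z$ and the record is bounded above by each of the following measures.*

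*(i) $(1+\lambda)^N$ times a probability law under which, given $z$, $S$ and the record, the signs of $x$ are independent with means $\tanh(p_i/\sqrt s)$.*

*(ii) $(n+1)(1+\lambda)^N$ times a probability law under which, given $z$ and the record, the entries $x_i$ are independent and take the values $0$ and $\pm s^{-1/2}$ with probabilities proportional to*
$$1-\rho\qquad\text{and}\qquad\tfrac\rho2\exp\big(\pm p_i/\sqrt s-\|\theta\|^2/(2s)\big).$$

Lemma 3, and each later statement about one factor, also holds with the roles of $x$ and $z$ exchanged.

## 6 Proof of Theorem 1

Let $\tau\to\infty$ sufficiently slowly. By Markov's inequality we may assume $\lambda^2\le\tau m$.

For $w>0$, define a model $\mathbb Q_w$ by replacing $\lambda\beta_j$ in (5) with
$$\theta_j=\lambda\beta_j\,\mathbf 1\Big\{\sum_{i\le j}\beta_i^2\le w\Big\},$$
and treating $\lambda\alpha_j$ in the same way. The method runs on the answers given by (4). The measures $\mathbb Q_w$ and $\mathbb Q$ coincide on the event
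$$\mathcal E_w=\{\|\alpha\|^2\le w,\ \|\beta\|^2\le w\text{ after }T\text{ iterations}\}.$$
By Lemma 2 with $\omega=2w$ and Pinsker's inequality, we obtain the following reduction.

> If $mw^2\to0$, any subevent of $\mathcal E_w$ that holds w.h.p. under $\mathbb Q_w$ also holds w.h.p. under $\mathbb P$.

### 6.1 Moment inequalities

Let $\mathbb E_0$ denote expectation when all $\tilde g_j,\tilde h_j$ are pure noise. Let $L_X$ be the likelihood ratio of the record under $\mathbb Q_w$, given $X$, with respect to this law. For $I\subseteq[n]$, set
$$Z_I=\mathbb E_X\big[L_X\mathbf 1\{I\subseteq S\}\big],$$
where $\mathbb E_X$ averages over the prior.

**Lemma 4.** *For an integer $q\ge2$, put $\eta=q^2\lambda^2w/s$. Then*
$$\mathbb E_0Z_I^q\le4\rho^{q|I|}(\cosh\eta)^{|I|}\exp\big(2(\cosh\eta-1)s^2/n\big).$$

*Proof.* Take $q$ signals $X^a=x^a(z^a)^\top$. Under $X^a$, the $j$-th observation has a predictable mean $\mu_j^a$. The product $\prod_aL_{X^a}$ equals the likelihood ratio for the means $\sum_a\mu_j^a$, multiplied by $\exp(\sum_{a<b}\sum_j\langle\mu_j^a,\mu_j^b\rangle)$. The truncation and the Cauchy–Schwarz inequality give
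$$\mathbb E_0\prod_aL_{X^a}\le\exp\Big(\lambda^2w\sum_{a<b}\big(|\langle x^a,x^b\rangle|+|\langle z^a,z^b\rangle|\big)\Big).$$
Draw the signals independently from the prior. The probability that $I\subseteq S^a$ for all $a$ is at most $\rho^{q|I|}$. Condition on this event. By Jensen's inequality over the pairs $a<b$, the right-hand side has expectation at most
$$\mathbb E\exp\big(\eta s|\langle x^1,x^2\rangle|\big)\cdot\mathbb E\exp\big(\eta s|\langle z^1,z^2\rangle|\big).$$
Averaging over the signs bounds the first factor by $2\,\mathbb E(\cosh\eta)^{|S^1\cap S^2|}$. The variable $|S^1\cap S^2|-|I|$ is hypergeometric with mean at most $s^2/n$. Its moment generating function is at most that of the corresponding binomial variable [17]. The first factor is therefore at most $2(\cosh\eta)^{|I|}\exp((\cosh\eta-1)s^2/n)$. The second factor is the case $I=\emptyset$. ∎

We also need the spread lemma, which follows from the main theorem of [16] and originates in [15].

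**Lemma 5.** *Let $\nu$ be a probability measure on subsets of $[n]$ with $\nu\{S:I\subseteq S\}\le p_0^{|I|}$ for every $I$. Let $W$ contain each element independently with probability $\min\{1,Cp_0\log n\}$. Then, with probability at least $1/2$, the set $W$ contains a member of the support of $\nu$.*

### 6.2 Step 1: The support behaves like a random set

In this subsection and the next, assume (1), and take
$$w=\frac{T\log^{11}n}{n},\qquad q=\lceil\log n\rceil,\qquad\Lambda=\log^4n.$$
Since $m_\star/(ns)=\min\{1,n/s^2\}$, condition (1) implies
$$\eta\le\min\{1,n/s^2\},\qquad mw^2\le\log^{-6}n,\qquad sT=o(n).\tag{6}$$

Let the columns of $U$ be an orthonormal basis of $\operatorname{span}(u_1,\dots,u_T)$. Denote its rows by $U_i$, and its submatrix with rows in $I$ by $U_I$. Partition the nonzero rows into the $O(\log n)$ levels
$$R_0=\{i:0<\|U_i\|^2\le\rho\},\qquad R_j=\{i:2^{j-1}\rho<\|U_i\|^2\le2^j\rho\}\quad(j\ge1).$$
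The queries are sparse and $\|U\|_F^2\le T$, so
$$|R_0|\le sT,\qquad|R_j|\le2T/(2^j\rho)\quad(j\ge1).\tag{7}$$
Call a set $W\subseteq[n]$ *regular* if, for every $j\ge0$,
$$|W\cap R_j|\le\Lambda\rho|R_j|\qquad\text{and}\qquad\|U_{W\cap R_j}\|^2\le\Lambda2^j\rho.$$
Subsets of regular sets are regular.

**Proposition 1.** *Under $\mathbb Q_w$, the support $S$ is regular w.h.p.*

*Proof.* By (6) and Lemma 4, $\mathbb E_0Z_I^q\le4e^22^{|I|}\rho^{q|I|}$. Let $\mathcal G$ be the event that $Z_I\le(e^3\rho)^{|I|}$ for all nonempty $I$. By Markov's inequality, its complement has probability at most $4e^2\sum_{j\ge1}(2/n^2)^j=o(1)$ under pure noise. Also $\mathbb E_0Z_\emptyset^2\le4e^2$, and hence $\mathbb E_0[Z_\emptyset\mathbf 1_{\mathcal G^c}]=o(1)$.

Put $Z_{\rm irr}=\mathbb E_X[L_X\mathbf 1\{S\text{ is irregular}\}]$. The probability we want to bound is $\mathbb E_0Z_{\rm irr}$. It therefore suffices to prove that $Z_{\rm irr}\le1/\log n$ on $\mathcal G$.

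Fix a record in $\mathcal G$ and suppose otherwise. The posterior law $\nu$ of $S$, conditioned on irregularity, then satisfies
$$\nu\{I\subseteq S\}\le Z_I/Z_{\rm irr}\le(e^3\rho\log n)^{|I|}\qquad(I\neq\emptyset).$$
By Lemma 5, an independently sampled set $W$ of some density $p_1\le C\rho\log^2n$ contains an irregular set with probability at least $1/2$. In that case $W$ is itself irregular.

On the other hand, $\mathbb E|W\cap R_j|=p_1|R_j|$. The matrix Chernoff inequality [18, Theorem 5.1.1] gives $\mathbb E\|\sum_iY_i\|\le2\|\sum_i\mathbb EY_i\|+B\log d$ for independent positive semidefinite $d\times d$ matrices of norm at most $B$. Thus
$$\mathbb E\|U_{W\cap R_j}\|^2\le2p_1+2^j\rho\log n.$$
By Markov's inequality, each of the $O(\log n)$ regularity conditions fails with probability $O(\log^{-2}n)$. So $W$ is irregular with probability $o(1)$, a contradiction. ∎

### 6.3 Step 2: The signs do not align

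**Proposition 2.** *Under $\mathbb Q_w$, w.h.p. $\|U^\top x\|^2\le CT\log^{10}n/n$.*

*Proof.* For $j\ge1$, regularity of $S$ and (7) give, whatever the signs,
$$\|U^\top x_{R_j}\|^2\le\|U_{S\cap R_j}\|^2\,\frac{|S\cap R_j|}{s}\le\frac{2\Lambda^2T}n.\tag{8}$$

For the level $R_0$ we use Lemma 3(i). Here $p=\sum_j\theta_jg_j+\|\theta\|^2x$ and $\|\theta\|^2\le\lambda^2w$. Each coordinate of the first sum is a martingale with Gaussian increments and total variance at most $\lambda^2w$. A union bound and (6) show that w.h.p.
$$\frac{\|p\|_\infty^2}{s}\le\frac{C\lambda^2w\log n}{s}\le\eta\le\frac n{s^2}.\tag{9}$$

Let $\sigma$ be the vector of signs of $x$ on $S\cap R_0$. Put $\bar\sigma_i=\tanh(p_i/\sqrt s)$ and $B=U_{S\cap R_0}^\top$. Under the probability law in Lemma 3(i), Hoeffding's inequality and a $1/2$-net give
$$\Pr\big(\|B(\sigma-\bar\sigma)\|>2r\|B\|\big)\le5^Te^{-r^2/2}.$$
For $r=C\sqrt{T\log n}$, this remains $o(1)$ after multiplication by $(1+\lambda)^{T+1}$. Hence $\|B(\sigma-\bar\sigma)\|\le 2r\|B\|$ w.h.p. under $\mathbb Q_w$.

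Regularity, (7) and (9) give $\|B\|^2\le\Lambda\rho$ and $\|\bar\sigma\|^2\le(n/s^2)\Lambda\rho sT=\Lambda T$. Therefore
$$\|U^\top x_{R_0}\|=\frac{\|B\sigma\|}{\sqrt s}\le\sqrt{\frac\Lambda n}\Big(\sqrt{\Lambda T}+C\sqrt{T\log n}\Big)\le2\Lambda\sqrt{\frac Tn}.$$
Combining this with (8) and summing over the $O(\log n)$ levels proves the claim. ∎

### 6.4 Finishing the proof of Theorem 1

It remains to account for the dense vector $v_0$. Let $V$ be an orthonormal basis of $\operatorname{span}(v_1,\dots,v_T)$. We have $\|V^\top v_0\|^2\le\sqrt{sT}\,\|v_0\|_4^2$ and $\mathbb E\|v_0\|_4^4\le3/n$. Thus, if $sT=o(n)$, the component of $v_0$ orthogonal to $V$ has norm at least $1/2$ w.h.p. On this event,
$$\|\beta\|\le3\|V^\top z\|+2|\langle v_0,z\rangle|.\tag{10}$$
Recall also that $\mathbb E\langle v_0,z\rangle^2=1/n$.

**Part (a).** Propositions 1 and 2 apply equally to $(V,z)$. Since $\|\alpha\|=\|U^\top x\|$, they and (10) show that $\mathcal E_w$ holds w.h.p. under $\mathbb Q_w$. By (6) and the reduction, it holds w.h.p. under $\mathbb P$. On $\mathcal E_w$, every iterate has squared overlap at most $w$.

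**Part (b).** Take $w=\tau/n$, so that $mw^2\to0$. Let $R$ be the union of the supports of $u_1,\dots,u_T$. Then
$$\mathbb Q_w(S\cap R\ne\emptyset)\le\mathbb E_0\sum_{i\in R}Z_{\{i\}}\le sT\Big(\sum_{i=1}^n\mathbb E_0Z_{\{i\}}^q\Big)^{1/q}.$$
Under the first hypothesis, take $q=\lceil\log n\rceil$. Then $\eta\le1$ and $s^2\le n$, so Lemma 4 bounds the right-hand side by $CsT\rho=o(1)$.

Under the second hypothesis, take $q=\lceil2/\gamma\rceil$. Then $\cosh\eta=n^{o(1)}$ and $s^2/n\le n^{-\gamma}$. The bound becomes $sT\rho\,n^{1/q+o(1)}\le n^{-\gamma/2+o(1)}$.

The same argument applies to $z$. When the supports are disjoint, $\|\alpha\|=\|V^\top z\|=0$, and (10) gives $\mathcal E_w$ w.h.p. The reduction completes the proof. ∎

## 7 Proofs of Theorems 2 and 3

### 7.1 Concentration inequalities

The three lemmas of this subsection are proved in Appendix B.

**Lemma 6.** *Let $\delta=C\sqrt{s\log n/m}$, and assume $\delta\le1/40$. W.h.p.,*
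$$\big|\langle\mathcal A(uv^\top),\mathcal A(u'v'^\top)\rangle-\langle u,u'\rangle\langle v,v'\rangle\big|\le\delta\tag{11}$$
*for all unit vectors $u,u',v,v'$, each lying in the span of $v_0$ and $2s$ standard basis vectors.*

**Lemma 7.** *Assume (11). Let $v$ be $v_0$ or an $s$-sparse unit vector, and let $d=\mathrm{HTP}(\Phi(v),y)$.*

*(i) For arbitrary $y$, put $f=\Phi(v)^\top y$. Then $d=H_s(f+e)+e'$, where $e'$ is $s$-sparse and $\|e\|_{(2s)}+\|e'\|\le6\delta\|f\|_{(s)}$.*

*(ii) For $y=\mathcal A(X)$, we have $\|d-\langle v,z\rangle x\|\le10\delta\sin\angle(v,z)$.*

The last lemma predicts the overlap of a vector that depends on the data. It concerns the model $\mathbb P'$, with $t$ bounded and $m,\lambda\le n^3$.

Put $\theta_j=\lambda\beta_j$ for $j<t$, and let $\theta_t$ be any function of $z$ and the record before $\tilde g_t$. The *modified record* ends with the answer to $v_t$, with $\tilde g_t$ replaced by $g_t+\theta_tx$. Define
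$$p=\sum_{j\le t}\theta_j(g_j+\theta_jx),\qquad\mu=\frac{\max\{\|p\|_\infty,\|\theta\|\}}{\sqrt s},$$
$$\omega=\|\alpha\|^2+\|\beta\|^2+\frac1n,\qquad D=(1+m\omega^2)\log^3n.$$

**Lemma 8.** *Let $k\in[n]$, and let $a\in\mathbb R^n$ be a function of $z$ and the modified record. W.h.p., if $\mu\le1$ and $\omega\le1/4$, then*
$$\Big|\langle a,x\rangle-\frac{\langle a,p\rangle}n\Big|\le C\bigg[\frac{\mu^2\|a\|_1\|p\|_\infty}n+\|a\|\sqrt{\frac Dn}+\|a\|_{(k)}\Big(\sqrt{\frac Ds}+\frac D{\sqrt{ks}}\Big)\bigg].$$

### 7.2 Phase 1: Amplifying the initial overlap

**Proposition 3.** *Suppose that $n^{2+\gamma}/s\le m\le ns\log^3n$. W.h.p., within $N=\lceil2/\gamma\rceil$ half-steps, some iterate of SPF has overlap at least $20\delta$ in absolute value with the corresponding factor.*

*Proof.* The normalized iterates do not depend on the scale of $y$. In the frame (3) we may therefore run SPF with $y=\sqrt m\,e_1$, so that $\Phi(v)^\top y=Mv$.

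Without conditioning on $\|y\|$, the coefficient $\langle M,X\rangle_F$ has the $\chi_m$ distribution. Its density is bounded by an absolute constant and has mode $\sqrt{m-1}$, and its logarithm has second derivative at most $-1$. It is therefore at most $C$ times the $\mathcal N(\sqrt{m-1},1)$ density. So it suffices to work in $\mathbb P'$ with $\lambda=\sqrt{m-1}$, and to show that w.h.p. either (11) fails or the conclusion holds.

Write $A\preceq B$ if $A\le(\log n)^{C_\gamma}B$. Set
$$\Gamma=\frac{\lambda\sqrt s}n,\qquad b=\frac{\sqrt s}\lambda=\frac{s}{n\Gamma},\qquad k=\lceil s^2/n\rceil .$$
The hypotheses give
$$\Gamma\ge\tfrac12n^{\gamma/2},\qquad\Gamma^2\preceq k\le s,\qquad k\le2s^2/n,\qquad\delta\preceq b\le1/\Gamma.$$
In particular, every fixed positive power of $\Gamma$ dominates the logarithms hidden in $\preceq$.

By a union bound, w.h.p. each of the boundedly many noise vectors $g$ in (5) satisfies
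$$\|g\|_\infty\preceq1,\qquad|\langle a,g\rangle|\preceq\sqrt s\,\|a\|\tag{12}$$
for all $a$ in the span of $v_0$ and any $(N+1)s$ standard basis vectors.

We describe a half-step from $v_t$ to $u_{t+1}$; the other kind is symmetric. The induction hypotheses are as follows.

- **(I1)** Every $\hat u_j,\hat v_j$ constructed so far has $\|\cdot\|_{(k)}\preceq\sqrt{k/s}$.
- **(I2)** $\kappa:=\langle v_t,\hat v_t\rangle\succeq1$.
- **(I3)** $|\beta_t|\succeq n^{-1/2}$, and all earlier overlaps $|\alpha_j|,|\beta_j|$ are $\preceq|\beta_t|/\Gamma$.

They hold w.h.p. for $t=0$. By (I2) and (I3), $|\langle v_t,z\rangle|\succeq|\beta_t|$. Unless the conclusion already holds, we thus have $|\beta_t|\preceq b$, which we now assume.

**Bounding the entries.** Put $P=P_t^u$ and $g=g_t$. By (4),
$$f:=Mv_t=c+\kappa(I-P)(g+\lambda\beta_tx),$$
where $c$, $\kappa$ and $P$ are determined before $g$ is drawn. By (12), $\|\tilde g_j\|_\infty\preceq1$, and the coefficients $\langle\tilde h_i,\hat v_j\rangle$ and $\langle\tilde g_j,\hat u_i\rangle$ are $\preceq\sqrt s$ in absolute value. Hence (4) and (I1) give $\|c\|_{(k)},\|f\|_{(k)}\preceq\sqrt k$. It follows that $\|c\|_{(s)},\|f\|_{(s)}\preceq\sqrt s$. Lemma 7(i) yields
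$$u_{t+1/2}=H_s(f+e)+e',\qquad\|e\|_{(2s)}+\|e'\|\preceq b\sqrt s\le\sqrt k.\tag{13}$$

Lemma 8 requires a weak signal, so we distinguish two cases.

- *Case A: $|\beta_t|\le2\Gamma^{-1/4}b$.* Put $\beta'=\beta_t$ and $a=u_{t+1/2}$.
- *Case B: $|\beta_t|>2\Gamma^{-1/4}b$.* Put $\beta'=\operatorname{sgn}(\beta_t)\Gamma^{-1/4}b$ and $a=H_s(f')$, where $f'=c+\kappa(I-P)(g+\lambda\beta'x)$.

Let $\theta_t=\lambda\beta'$. In both cases $a$ is an $s$-sparse function of $z$ and the modified record. The entry bounds for $f$ also hold for $f'$, and so
$$\|a\|_{(k)}\preceq\sqrt k,\quad\|a\|\preceq\sqrt s,\quad|\theta_t|\le2\Gamma^{-1/4}\sqrt s,\quad|\beta'|\succeq\Gamma^{-1/4}|\beta_t|.\tag{14}$$

**Correlation with the fresh noise.** Let $J$ index the $s$ largest entries of $c$ in magnitude. Since $g$ is independent of the past, w.h.p.
$$\|Pg\|\preceq1,\qquad|\langle c_J,g\rangle|\preceq\sqrt s,\qquad\|g_J\|^2\ge s/2.$$
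Thus $a=H_s(c+\kappa g+r)+r'$, where $r'$ is $s$-sparse and $\|r\|_{(s)}+\|r'\|\preceq\Gamma^{-1/4}\sqrt s$.

The function
$$F(\xi)=\tfrac12\|\xi\|_{(s)}^2=\max_{d\ s\text{-sparse}}\big(\langle d,\xi\rangle-\tfrac12\|d\|^2\big)$$
is convex, and $H_s(\xi)$ is a subgradient at $\xi$. Consequently,
$$\langle H_s(c+\kappa g+r),\kappa g+r\rangle\ge F(c+\kappa g+r)-F(c)\ge\tfrac12\|(c+\kappa g+r)_J\|^2-\tfrac12\|c_J\|^2.$$
Up to errors $\preceq\Gamma^{-1/4}s$, the left-hand side is $\kappa\langle a,g\rangle$ and the right-hand side is $\kappa^2\|g_J\|^2/2$. By (I2),
$$\langle a,g\rangle\succeq s.\tag{15}$$

**Correlation with the signal.** By (I3) and (14), $|\theta_j|\preceq\Gamma^{-3/4}|\theta_t|$ for $j<t$. Therefore $\|p\|_\infty\preceq|\theta_t|$, $\mu\preceq\Gamma^{-1/4}$, and
$$|\langle a,p\rangle-\theta_t\langle a,g\rangle|\preceq\Gamma^{-1/4}|\theta_t|s.$$
Moreover, $\omega\preceq\beta_t^2\preceq\Gamma^{-2}$ and $D\preceq1+s\beta_t^2\preceq\min\{k,n\beta_t^2\}$.

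The first error term in Lemma 8 is thus $\preceq\Gamma^{-1/2}|\theta_t|s/n$, and the others are $\preceq\sqrt s\,|\beta_t|$. Since $|\theta_t|s/n=\sqrt s\,\Gamma|\beta'|$, equations (14) and (15) give
$$\operatorname{sgn}(\beta_t)\langle a,x\rangle\succeq\sqrt s\,\Gamma|\beta'|.\tag{16}$$

**Conclusion in Case A.** By (12) and (15), $\|a\|\succeq\sqrt s$. Hence $u=u_{t+1}$ satisfies
$$\|u\|_{(k)}\preceq\sqrt{k/s},\qquad\langle u,g\rangle\succeq\sqrt s,\qquad|\langle u,x\rangle|\succeq\Gamma|\beta_t|.$$
Write $u=Pu+\kappa'\hat u_{t+1}$. We have $\|Pg\|\preceq1$, and $|\langle\hat u_{t+1},g\rangle|\preceq\sqrt s$ by (12). The second displayed bound then forces $\kappa'\succeq1$, which is (I2). The first bound now gives (I1). The third, together with $\|Px\|\preceq|\beta_t|/\Gamma$, gives $|\alpha_{t+1}|\succeq\Gamma|\beta_t|$ and hence (I3).

**Conclusion in Case B.** We have
$$f+e-f'=\kappa\lambda(\beta_t-\beta')x+r'',\qquad\|r''\|_{(2s)}\preceq b\sqrt s,$$
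by (13), $\|Px\|\preceq b$ and $\lambda|\beta_t|\preceq\sqrt s$. Subgradients of a convex function are monotone, so
$$\langle H_s(f+e)-H_s(f'),\ f+e-f'\rangle\ge0.$$
Divide by $\kappa\lambda|\beta_t-\beta'|\succeq\Gamma^{-1/4}\sqrt s$ and use (13). This shows that $\operatorname{sgn}(\beta_t)\langle u_{t+1/2},x\rangle$ is at least $\operatorname{sgn}(\beta_t)\langle a,x\rangle$ minus an error $\preceq\Gamma^{1/4}b\sqrt s$. By (16), $|\langle u_{t+1},x\rangle|\succeq\Gamma^{3/4}b$. This exceeds $20\delta$, as required.

Finally, Case A cannot occur $N$ times in a row, since that would produce an overlap $\succeq\Gamma^Nn^{-1/2}$, which exceeds one. ∎

### 7.3 Phase 2 and the end of the proof of Theorem 2

If $m/(ns\log n)\to\infty$, then $\delta=o(n^{-1/2})$, and $|\langle v_0,z\rangle|\ge20\delta$ w.h.p. This includes the range $m>ns\log^3n$. Proposition 3 covers the remaining range.

Once an iterate has overlap at least $20\delta$, Lemma 7(ii) shows that the sine of the next angle is at most $1/2$. Every later half-step multiplies the sine by at most $10\delta/(\sqrt3/2)\le12\delta$. Under either hypothesis of Theorem 2, $12\delta$ is at most a fixed negative power of $n$. This proves the theorem. ∎

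### 7.4 Proof of Theorem 3

By the argument of Section 7.3, it suffices to find one vector with sufficient overlap and then run SPF.

**The case $s\le\sqrt n$.** Put $r=\min\{s,\lfloor m/(s^2\log^2n)\rfloor\}\ge1$. Query $\lceil n\log n/(rs)\rceil$ independent vectors, each with entries $\pm r^{-1/2}$ on a random $r$-set and with random signs. Each has nonzero overlap with $z$ with probability at least $\frac12(1-e^{-rs/n})\ge rs/(4n)$. So w.h.p. one of them has absolute overlap at least $(rs)^{-1/2}\ge24\delta$.

By (11), $\|\Phi(v)^\top y\|_{(s)}$ is within $\delta$ of $|\langle v,z\rangle|$. The query maximizing this observable quantity therefore has absolute overlap at least $20\delta$. The number of queries is $O(\max\{n/s^2,ns/m\}\log^3n)$.

**The case $s>\sqrt n$.** Put $K=\lceil n^2\log^2n/m\rceil$, so that $s\log^2n\le K\le n$. Apply Lemma 6 at sparsity $K$, with constant $\delta_K=C\sqrt{K\log n/m}=o(K/n)$. The upper-left $K\times K$ block of $\mathcal A^*y$ is within $\delta_K$ of $x_{[K]}z_{[K]}^\top$ in spectral norm. Since $Ks/n\to\infty$, both $\|x_{[K]}\|^2$ and $\|z_{[K]}\|^2$ equal $(1+o(1))K/n$ w.h.p.

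Hence $O(\log n)$ power iterations on this block, from a random start, give w.h.p. a unit vector $v$ supported in $[K]$ with $|\langle v,z\rangle|\ge\frac12\sqrt{K/n}\ge20\delta_K$. By linearity, each product with the block or its transpose costs $\lceil K/s\rceil$ sparse queries, and so does $\Phi(v)$. The total is $O(n^2\log^3n/(sm))$. The proof of Lemma 7(ii) applies to this $v$ with $\delta_K$ in place of $\delta$. ∎

## 8 Discussion

The success of randomly initialized ALS depends on its iterates being dense. The initial correlation is distributed over all $n$ coordinates, and thresholding discards most of it before it can be amplified. Theorem 1 shows that a better inner solver, memory, or additional computation cannot repair this loss.

Several questions remain. For $s\ge\sqrt n$, our guarantee for SPF itself has a slack of $n^\gamma$, whereas the method of Theorem 3 matches the lower bound up to logarithms. We have treated flat factors only, which suffices to rule out a general guarantee but leaves the thresholds for other magnitude profiles open. Finally, below $m_\star$ we prove that SPF is slow, and not that it never converges. By Theorem 3, a proof of permanent failure would have to use more than the sparsity of the iterates.

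## A Proofs for the auxiliary models

### A.1 Proof of Lemma 1

Condition on $x,z,v_0,A_2,\dots,A_m$ and the method's randomness. Let $P^u,P^v$ project onto the spans of the queries answered so far. By induction, the unobserved block $(I-P^u)G_1(I-P^v)$ is standard Gaussian on its subspace, given the past. Indeed, the next answer reveals one predictably chosen row or column of this block, which is independent of the rest.

In particular, $(I-P_j^u)G_1\hat v_j$ is conditionally standard Gaussian on the range of $I-P_j^u$. Adding $P_j^ug_j'$ gives $g_j$. The argument for $h_j$ is the same. ∎

### A.2 Proof of Lemma 2

Fix $x$ and $z$. The added vectors $g_j',h_j'$ have the same law in all models and can be ignored. The answered queries reveal the projections of the $A_i$ onto
$$\mathcal W=\{Y:(I-P^u)Y(I-P^v)=0\}.$$
The projection $\Xi$ of $X$ onto $\mathcal W$ satisfies $\|\Xi\|_F^2\le\|\alpha\|^2+\|\beta\|^2\le\omega$, where the sums run over the answered queries. Since $\dim\mathcal W^\perp\ge2$, we can reveal one further direction, chosen from the past, so that $\|\Xi\|_F^2=\omega$ exactly. This can only increase the divergence.

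For a fixed $\mathcal W$, the projection of $\Pi G_i$ is Gaussian with variance $1-\omega$ along $\Xi$ and variance one in all orthogonal directions. Let $\zeta_i$ be the coordinate of the $i$-th noise matrix along $\Xi/\sqrt\omega$, and let $\varphi_a$ be the $\mathcal N(0,a)$ density. The likelihood ratio with respect to $\mathbb Q$ is
$$\prod_i\varphi_{1-\omega}(\zeta_i)/\varphi_1(\zeta_i),$$
where the product runs over the indices at which $\Pi$ is present. By the chain rule, the same formula holds for adaptively chosen queries.

Under $\mathbb Q$, the vector $\zeta$ is a sum of conditionally centered isotropic Gaussian increments, whose predictable variances add up to one. Its characteristic function is therefore that of $\mathcal N(0,I_m)$. The divergence is thus at most
$$m\,\mathrm{KL}\big(\mathcal N(0,1-\omega)\,\|\,\mathcal N(0,1)\big)=\tfrac m2\big(-\omega-\log(1-\omega)\big)\le m\omega^2.\qquad∎$$

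### A.3 Proof of Lemma 3

The conditional density of $\tilde h_j$ depends on $x$ only through the factor $\varphi_1(\langle\tilde h_j,z\rangle-\theta_j')$. Bound this factor by $\sup_{|a|\le\lambda}\varphi_1(\langle\tilde h_j,z\rangle-a)$. As a function of $\langle\tilde h_j,z\rangle$, the supremum has integral $1+2\lambda/\sqrt{2\pi}\le1+\lambda$.

After normalization, we obtain an experiment in which $x$ enters the likelihood only through $\exp(\langle p,x\rangle-\|\theta\|^2\|x\|^2/2)$. This proves (i).

For (ii), also replace the prior by independent entries, each equal to $\pm s^{-1/2}$ with probability $\rho/2$ and to zero otherwise. The uniform flat prior is this law conditioned on having exactly $s$ nonzero entries. That event has probability at least $1/(n+1)$, because $s$ is a mode of $\mathrm{Bin}(n,\rho)$. ∎

## B Proofs of the lemmas in Section 7

### B.1 Proof of Lemma 6

On $d\times d$ matrices, a Gaussian operator has rank-two restricted isometry constant at most $\delta$ with probability at least $1-2\exp(Cd-c_0m\delta^2)$; see [19, Theorem 2.3] and its proof. Condition on $v_0$. Apply this bound to each of the at most $n^{8s}$ pairs of subspaces spanned by $v_0$ and $\min\{4s,n\}$ standard basis vectors. A union bound and polarization give (11). ∎

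### B.2 Proof of Lemma 7

Write $\Phi=\Phi(v)$ and $\Delta=I-\Phi^\top\Phi$. By (11), $\|\Delta d\|_{(2s)}\le\delta\|d\|$ for every $2s$-sparse $d$.

(i) A pass from $d$ to $d^+$ selects the set $J$ of the $s$ largest entries of $f+\Delta d$. The normal equations read $d^+=(f+\Delta d^+)_J$. Hence every pass has output of norm at most $2\|f\|_{(s)}$. In the last pass, take $e=\Delta d$ and $e'=(\Delta d^+-\Delta d)_J$.

(ii) The argument follows the local analysis in [2, 4]. Put $a=\langle v,z\rangle$ and $\sigma=\|z-av\|=\sin\angle(v,z)$. Let $E=\|d-ax\|$ and $E^+=\|d^+-ax\|$. Since $y=\Phi(ax)+\mathcal A(x(z-av)^\top)$ and $z-av\perp v$, inequality (11) gives
$$f+\Delta d=ax+r,\qquad\|r\|_{(2s)}\le\delta(E+\sigma).$$
The choice of $J$ implies $\|(ax+r)_{S\setminus J}\|\le\|r_{J\setminus S}\|$, and so $\|ax_{S\setminus J}\|\le2\delta(E+\sigma)$. The normal equations give
$$E^+\le\|ax_{S\setminus J}\|+\delta(E^++\sigma).\tag{17}$$
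Thus $E^+\le4\delta(E+\sigma)$. After $\ell\ge\log n$ passes, the error satisfies $E_\ell\le n^{-2}|a|+5\delta\sigma$.

If $S\subseteq J$ in the last pass, (17) gives $E_\ell\le2\delta\sigma$. Otherwise $E_\ell\ge|a|/\sqrt s\ge2n^{-2}|a|$, so that $E_\ell\le E_\ell/2+5\delta\sigma$. In both cases $E_\ell\le10\delta\sigma$. ∎

### B.3 Proof of Lemma 8

Under $\mathbb Q$, the modified record satisfies the assumptions of Lemma 3. Let $\bar x$ be the mean of the product law in part (ii) of that lemma. If $\mu\le1$, then under this law $\mathbb Ex_i^2\le C/n$ and
$$\bar x_i=\frac1{\sqrt s}\cdot\frac{\rho e^{-\|\theta\|^2/2s}\sinh(p_i/\sqrt s)}{1-\rho+\rho e^{-\|\theta\|^2/2s}\cosh(p_i/\sqrt s)}=\frac{p_i}n\big(1+O(\mu^2)\big).$$
This accounts for the first error term.

Fix a dyadic $\omega_0\in[1/n,1/2]$, and put $D_0=(1+m\omega_0^2)\log^3n$. Apply Hoeffding's inequality to the $k$ largest entries of $a$. Apply Bernstein's inequality to the remaining entries, which are at most $\|a\|_{(k)}/\sqrt k$ in magnitude. Under the product law with $\mu\le1$, we obtain
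$$|\langle a,x-\bar x\rangle|\le C\Big[\|a\|\sqrt{D_0/n}+\|a\|_{(k)}\big(\sqrt{D_0/s}+D_0/\sqrt{ks}\big)\Big]\tag{18}$$
with probability at least $1-4e^{-D_0}$.

Let $\mathcal B$ be the event that $\mu\le1$, $\omega\le\omega_0$, and (18) fails. By Lemma 3(ii),
$$\mathbb Q(\mathcal B)\le4(n+1)(1+\lambda)^{t+1}e^{-D_0}\le e^{-D_0/2}.$$
The event $\mathcal B$ is determined by $x$, $z$ and the original record stopped at level $\omega_0$. Lemma 2 and the data-processing inequality therefore give
$$\mathbb P'(\mathcal B)\le\frac{m\omega_0^2+\log2}{\log(1/\mathbb Q(\mathcal B))}\le\frac2{\log^3n}.$$
Take a union bound over the $O(\log n)$ values of $\omega_0$, and use the one with $\omega\le\omega_0<2\omega$. For this value $D_0\le4D$, which proves the lemma. ∎
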